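# Ripple Runaway Boundaries for the Buck Converter Under Constant On-Time Control in the Short On-Time Limit

Claude

*Autonomous unpublished manuscript*

SUMMARY

A buck converter under valley voltage constant on-time control may fire its pulses in bursts. The period-doubling boundary does not tell whether long bursts shrink or grow. This question is studied for the exact second-order switched model, with continuous conduction, a resistive load and no minimum off-time, as the on-time $d$ tends to zero. The capacitor resistance $R_c$ and the ramp slope are scaled with $d$, and the ramp is kept below an explicit bound. The converter starts from a long burst, with a current error of order at most $\sqrt d$.

The outcome depends on the duty cycle $D$ and on one lead parameter $a$. Without a ramp, $a=2R_cC/d$, and period doubling occurs at $a=1$. For almost every such start, the ripple ends up $O(d^2)$ if $a>(1+D)/2$, and it runs away to order $d$ if $a<(1-D)/2$. Between these bounds, for every $D>1/3$ and all but countably many other $D$, the sign of a drift coefficient, when nonzero, decides with high probability between a return to short bursts and an exponentially long runaway. For $D=1/2,3/5,2/3,\dots$ the boundary is $a=1/2$, and the ripple has a closed form. For a residual set of $D>1/3$, the two outcomes alternate infinitely often near $a=1/2$. With a ramp, runaway can occur although the periodic orbit is stable.

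**KEY WORDS:** DC-DC power conversion, constant on-time control, pulse bursting, deterministic drift

# Contents

1. Introduction
2. Operation of the Converter With Pulse Bursts
3. Sampled-Data Dynamics of Long Bursts
4. Boundary Conditions Valid for Every Duty Cycle
5. Drift Analysis of Runaway and Recovery
6. Sign of the Drift
7. Conclusion

# 1 Introduction

Under valley voltage constant on-time control (V-COTC), a buck converter loses stability by a period-doubling bifurcation (PDB) when $R_cC$ falls to about $d/2$ [2, 3]. Fang [1] derived the exact PDB boundary, with and without a ramp. Wang, Xu and Bao [4] linked the loss of stability to pulse bursting, and closed-form boundaries for the onset of bursting are given in [5]. Coexisting periodic and chaotic oscillations were found numerically in [6]. Sufficient conditions for large-signal stability of the current-mode scheme are given in [7].

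These works locate the onset of irregular operation, exclude it, or simulate it. A different question is asked here. *Once the converter is bursting, do the bursts shrink or grow, and how large does the ripple become?* No earlier answer appears to be available. It is shown that a second transition exists, centered at $R_cC=d/4$ when there is no ramp, and that it need not be a single boundary. All results concern the limit $d\to0$ described in Section 2 and the initial states described in Section 3.

The analysis reduces the circuit to a piecewise linear map of the real line with slope $-(1+D)/(1-D)$. For maps of this kind with positive slope, Groeneveld and Klages [8] obtained an exact series for the drift and discovered that the drift can oppose the bias. Keller, Howard and Klages [9] proved continuity estimates for transport coefficients and related their logarithmic corrections to sums along special orbits. Section 6.3 adapts these ideas to a negative slope. The reduction to a sawtooth map at high energy has a counterpart in Fermi-Ulam models [10]. Section 5 uses the variation method of Lasota and Yorke [11], applied to densities carried by curves, as is done for fast-slow systems [12].

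The model is given in Section 2 and the burst-to-burst map in Section 3. Two boundary conditions valid for every duty cycle are proved in Section 4. The range between them is treated in Sections 5 and 6. Section 7 concludes.

# 2 Operation of the Converter With Pulse Bursts

The power stage is that of [1, Section 4.1]. With the switch state $u\in\{0,1\}$,

$$L\frac{di_L}{dt}=v_su-v_o,\qquad C\frac{dv_C}{dt}=i_L-\frac{v_o}{R},\qquad v_o=v_C+R_cC\frac{dv_C}{dt}. \tag{1}$$

A *pulse* keeps $u=1$ for a time $d$, and $u=0$ between pulses. With $t$ measured from the start of a pulse, the next pulse starts at the first $t\ge d$ for which $v_o\le v_c+m_at$. If this happens at $t=d$, the two pulses are adjacent. A *burst* is a maximal run of adjacent pulses. Let $k_n$ be the number of pulses in the $n$-th burst. Let $\Delta v_n$ be the peak-to-peak value of $v_o$ from the start of that burst to the start of the next.

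Put $D=v_c/v_s\in(0,1)$, $\rho=R/(R+R_c)$, and

$$\epsilon=\rho d\Big(\frac1{RC}+\frac{R_c}{L}\Big),\qquad \nu=\frac{\rho d^2}{LC},\qquad \tau=\frac{R_cC}{d},\qquad m=\frac{m_aLC}{\rho v_sd}.$$

Measure time in units of $d$, and write $v_C=v_c+\nu v_s\xi$ and $v_o=v_c+\nu v_sy$. Then (1) becomes, without approximation,

$$\ddot\xi+\epsilon\dot\xi+\nu\xi=u-D,\qquad y=\xi+\tau\dot\xi. \tag{2}$$

The next pulse starts at the first $t\ge1$ with $y\le mt$. Define

$$\mu=\frac{2m}{D},\qquad a=2\tau+\mu=\frac2d\Big(R_cC+\frac{m_aLC}{\rho v_c}\Big),\qquad \beta=\frac{1+D}{1-D},\qquad V_d=\frac{3Rv_sd}{4L}. \tag{3}$$

The number $a$ is called the *lead*. Note that $1+\beta=2/(1-D)$.

**Standing assumptions.** The parameters $L,C,R,v_s,v_c$ and the numbers $\tau\ge0$ and $m\ge0$ are fixed, $\mu<1$, and $d$ is small.

Thus $\epsilon$ is of order $d$, and $\nu=O(\epsilon^2)$. The condition $\mu<1$ prevents the ramp from splitting the first pulse off a long burst. Constants below may depend on the fixed parameters, but not on $d$ or on the state.

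# 3 Sampled-Data Dynamics of Long Bursts

## 3.1 The Burst-to-Burst Map

The state is sampled once per burst. Let a burst start from $(\xi,\dot\xi)=(zw,-w)$, where $w$ is large and

$$z\in Z:=\Big[-1,\ \tau+\frac{1+\mu}{2}\Big].$$

Let $x$ be the first time at which $y$ would cross the level $m$ upward if the switch stayed on. Put

$$k=\lfloor x\rfloor+1,\qquad \sigma=k-x\in(0,1],\qquad z_*=\tau+\mu,\qquad \alpha_k=a+\frac{1-D}{6D}\,\epsilon k^2. \tag{4}$$

The interval $[k-1,k)$ is called *cell* $k$.

**Theorem 1** *Fix $\bar\alpha>\max(a,1)$. There is $K$ such that the following holds whenever $k\ge K$, $\alpha_k\le\bar\alpha$ and $z\in Z$. The pair $(x,z)$ determines the state continuously, with $w=(1-D)x/2+O(1)$. The burst has exactly $k$ pulses. The next burst starts from*

$$x^+=x+(1+\beta)(\sigma-\alpha_k)+z_*-z+r_1,\qquad z^+=z_*+r_2, \tag{5}$$

*where $r_1$ and $r_2$ are $O(1/k)$ in the $C^2$ norm on $[k-1,k)\times Z$. The ripple satisfies*

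$$a+\Delta v/V_d=\alpha_k+O(\sqrt d). \tag{6}$$

*Proof:* Put $h=1/k$, $e=\epsilon k$ and $\tilde\nu=\nu k^2$. The bound on $\alpha_k$ gives $e=O(h)$ and $\tilde\nu=O(h^2)$. The functions $\Xi(t)=h^2\xi(kt)$ and $Y(t)=h^2y(kt)$ satisfy

$$\ddot\Xi+e\dot\Xi+\tilde\nu\,\Xi=u-D,\qquad Y=\Xi+h\tau\dot\Xi,\qquad (\Xi,\dot\Xi)(0)=(hzW,-W),$$

where $W=hw$. Take $u=0$ on $(1,1+t_0)$ and $u=1$ elsewhere. The unknowns $W$, $t_0$ and $X=hx^+$ are determined in turn by

$$Y(1-h\sigma)=mh^2,\qquad Y(1+t_0)=mh(t_0+h),\qquad Y(1+t_0+X)=mh^2. \tag{7}$$

The first equation is linear in $W$. At $h=e=\tilde\nu=0$ the arcs are parabolas, and (7) has the simple roots $W=(1-D)/2$, $t_0=(1-D)/D$ and $X=1$, for all $(\sigma,z)\in[0,1]\times Z$. By the implicit function theorem, the roots are smooth in $(h,e,\tilde\nu,\sigma,z)$. Up to a remainder that is $O(h^2)$ in the $C^2$ norm, $X-1$ therefore equals its linear terms in $h$ and $e$. The second equation in (7) gives

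$$z^+=\tau+\frac{m(t_0+h)}{|\dot\Xi(1+t_0)|}=z_*+O(h),$$

also in the $C^2$ norm.

*The assumed switching pattern is the true one.* On each arc, $\ddot Y=u-D+O(h)$. Also $y(1)=w(z-\tau-1)+O(1)<m$ for large $k$, because $z-\tau-1\le-(1-\mu)/2$. By convexity, $y\le m$ on $[1,x]$ and $y(k)>m$. Hence the burst has $k$ pulses. On the off-arc, $y$ minus the ramp is strictly concave and initially positive, so its first zero is the one in (7).

*The term in $h$.* Let $e=\tilde\nu=0$. The quantity $E=\dot\Xi^2-2(u-D)\Xi$ is constant on each arc. It jumps by $2\Xi$ at turn-off and by $-2\Xi$ at turn-on. Put $A=\sqrt E=(1-D)/2+O(h)$. To first order, $\Xi=h(\sigma-\tau)A$ at turn-off and $\Xi=hz_*A$ at turn-on. From one burst to the next, $A$ therefore changes by $h(\sigma-\tau-z_*)=h(\sigma-a)$.

On the first arc, to first order, $\Xi$ vanishes at the times $hz$ and $hz+2A/(1-D)$, and $Y$ leads $\Xi$ by $h\tau$. Hence $hx=hz+(1+\beta)A-h\tau+O(h^2)$, and likewise for the next burst. This contributes $(1+\beta)(\sigma-a)+z_*-z$ to $x^+-x$.

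*The term in $e$.* Let $h=\tilde\nu=0$. All switchings occur at $\Xi=0$, and $\dot E=-2e\dot\Xi^2$. To leading order, $\dot\Xi$ is a triangular wave with amplitude $A$ and period $1/D$, so its mean square is $A^2/3$. Over one period, $A$ changes by $-eA/(3D)=-(\alpha_k-a)/k$. The duration of the on-arc changes by $1+\beta$ times this amount. This proves (5).

Finally, $Y$ ranges from $-(1-D)/8$ to $(1-D)^2/(8D)$, up to $O(h)$. Hence

$$\Delta v=\nu v_sk^2\,\frac{1-D}{8D}\,(1+O(h))=\frac{3\nu v_s}{4\epsilon}(\alpha_k-a)(1+O(h)).$$

Since $\nu/\epsilon=d/(L/R+\tau d)$ and $(\alpha_k-a)h=O(\sqrt d)$, (6) follows. □

A state covered by Theorem 1 is called a *long burst*. For example, $z=0$ describes a converter with $v_C=v_c$ whose inductor current falls short of the load current by some $\Delta i$, as after a load step. Then $k\approx2L\Delta i/((v_s-v_c)d)$, and the bound on $\alpha_k$ means that $\Delta i=O(\sqrt d)$.

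The constant $K$ will be enlarged finitely many times. Theorem 1 is applied with $\bar\alpha+1$ in place of $\bar\alpha$. Since $|x^+-x|$ is bounded, a fixed number of steps from a long burst then stays within its range.

Equation (5) is an energy balance. The last pulse overruns by $\sigma$, which feeds the oscillation. The lead and the damping together remove $\alpha_k$.

## 3.2 The Limit Map and Its Perturbations

For fixed $\alpha$, define the *limit map*

$$F(x)=x+(1+\beta)(\lfloor x\rfloor+1-x-\alpha). \tag{8}$$

It has slope $-\beta$ on each cell and commutes with integer translations.

An *$\eta$-perturbation* of $F$ is a rule $x_{j+1}=\phi_j(x_j)$ of the following kind. The point $x_0$ ranges over an interval in one cell, and $k_j$ denotes the cell of $x_j$. The function $\phi_j$ may depend on the *itinerary* $(k_0,\dots,k_j)$. On the interval of values of $x_j$ having that itinerary, $\|\phi_j-F\|_{C^2}\le\eta$. It is always assumed that $\eta<\min(1,\beta-1)$.

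Consider a curve $z=g(x)$ over an interval in cell $k$, where $g$ is constant or $\|g-z_*\|_{C^2}$ is small. By (5), along the curve,

$$\frac{dx^+}{dx}=-\beta-g'+O(1/k),$$

and the second derivative is bounded. The image is therefore a curve $z=g^+(x)$ with $\|g^+-z_*\|_{C^2}\le B_*/k^+$ in each cell $k^+$ that it meets. The constant $B_*$ does not depend on $g$. A curve in one cell satisfying this bound is called *admissible*. For large $K$, horizontal segments and admissible curves are thus mapped to unions of admissible curves.

Since $\alpha_{k+1}-\alpha_k=O(1/k)$, any $M$ steps of the converter from an admissible curve in cell $k$ form an $O(M/k)$-perturbation of the limit map with $\alpha=\alpha_k$.

# 4 Boundary Conditions Valid for Every Duty Cycle

**Theorem 2** *Let $\delta>0$. There are constants $K$ and $B$ such that the following holds for all small $d$. Let the converter start from a long burst $(x_0,z_0)$. For each $z_0$, exclude a countable set of values of $x_0$.*

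*(i) If $a<(1-D)/2$, then for all large $n$,*

$$\Big(\frac{1-D}{2}-a-\delta\Big)V_d\le\Delta v_n\le\Big(\frac{1+D}{2}-a+\delta\Big)V_d .$$

*(ii) If $a>(1+D)/2$, then $k_n\le B$ and $\Delta v_n\le Bd^2$ for all large $n$.*

*Proof:* While the bursts remain long, each step expands the curves of Section 3.2 by a fixed factor greater than one. For given $z_0$, an infinite itinerary of long bursts is therefore followed by at most one $x_0$. Exclude the countably many $x_0$ for which such an itinerary is eventually constant.

After the first step, (5) gives

$$x_{n+1}-k_n=\beta\sigma_n-(1+\beta)\alpha_{k_n}+O(1/k_n),\qquad 0<\sigma_n\le1 .$$

Note that $1/(1+\beta)=(1-D)/2$ and $\beta/(1+\beta)=(1+D)/2$. Given $\delta'>0$, it follows for large $K$ that

$$\alpha_{k_n}\le\tfrac{1-D}{2}-\delta'\ \Rightarrow\ k_{n+1}\ge k_n,\qquad \alpha_{k_n}\ge\tfrac{1+D}{2}+\delta'\ \Rightarrow\ k_{n+1}\le k_n. \tag{9}$$

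*(i)* Take $\delta'=\delta/2$. Each step changes $\alpha_{k_n}$ by $O(\sqrt d)$. Since $k_n$ is not eventually constant, (9) forces $\alpha_{k_n}$ into the band between the two thresholds. Afterward it never moves more than one step outside the band. Now use (6).

*(ii)* Take $\delta'=a-(1+D)/2$. By (9), $k_n$ falls below $K$. It remains to show that short bursts cannot lead to very long ones.

Suppose a burst starts with $|\xi|+|\dot\xi|\le b$. For $\epsilon=\nu=0$, the on-arc is a convex parabola and the off-arc is a concave parabola. The time until the next burst, and the state during that time, are then bounded by some $b'=b'(b)$. By continuous dependence, the same holds for small $d$.

Let $t_1$ be the age of the ramp when the next burst starts, and put $w=-\dot\xi(t_1)$. On the off-arc, $y-mt$ is positive and has second derivative $-D+o(1)$. It vanishes at $t_1$ with slope $-(w+\tau D+m)+o(1)$. Hence $0\le t_1-1\le2(w+\tau D+m)/D+o(1)$. Since $y(t_1)=mt_1$,

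$$w\ge-c,\qquad 0\le y(t_1)\le\mu w+c, \tag{10}$$

where $c$ does not depend on $b$, once $d$ is small. If $w$ is large, (10) gives $z=\tau+y(t_1)/w\in Z$.

Choose $b$ so large that it bounds every state through which an orbit drops below $K$, and so that every state satisfying (10) with $|\xi|+|\dot\xi|>b$ has $z\in Z$ and $w$ large enough for $k\ge K$. For small $d$, a state bounded by $b$ is then followed by another such state, or by a long burst bounded by $b'$. In the second case, $k_n$ increases at most once, by a bounded amount. By (9), it is then nonincreasing for as long as it is at least $K$.

The state therefore remains bounded independently of $d$. Since $v_o-v_c=\nu v_sy$, the ripple is $O(d^2)$. □

Without a ramp, the two conditions read $R_cC<(1-D)d/4$ and $R_cC>(1+D)d/4$.

# 5 Drift Analysis of Runaway and Recovery

For $|2a-1|<D$, the burst length can move in both directions, and its average motion is needed.

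## 5.1 The Drift of the Limit Map

In the variable $s=\sigma-\alpha\in(-\alpha,1-\alpha]$, one has $F(x)-x=(1+\beta)s$, and $s$ evolves by

$$G(s)=-\beta s \pmod 1. \tag{11}$$

The following result of Lasota and Yorke [11] and Li and Yorke [13] is used. A piecewise $C^2$ interval map with finitely many branches and $\inf|G'|>1$ has finitely many ergodic invariant probability densities, and at least one. Their supports are finite unions of intervals, with disjoint interiors. They span the integrable fixed points of the transfer operator. Almost every orbit has the time averages of one of them.

Viewed on the circle, (11) has at most one discontinuity, at the endpoint of the interval. A longest arc of a support must contain this point in its interior, since otherwise its image would be a longer arc in the same support. Hence there is only one invariant probability density $f_*$, and

$$J(\alpha):=(1+\beta)\int sf_*(s)\,ds=\lim_{n\to\infty}\frac{F^n(x)-x}{n}\quad\text{for almost every }x. \tag{12}$$

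The number $J$ is called the *drift*. It is the mean number of pulses gained per burst.

## 5.2 Robustness of the Drift

When the slope has modulus at most 2, a small perturbation can change the statistics of an expanding map abruptly [14]. The following condition excludes this.

**Condition (N).** Either $D>1/3$, or $\beta$ is not an algebraic integer.

Only countably many $D$ violate (N), and $1/3$ is the only rational one.

Let $f\ge0$ be a density of $x_0$, not necessarily normalized, and extend it by zero. Its variation on the real line satisfies $\int f\le\sup f\le\frac12\operatorname{Var}f$. For an itinerary $\omega=(k_1,\dots,k_n)$, let $I_\omega$ be the interval of points following it. The image $f_\omega$ of $f1_{I_\omega}$ after $n$ steps is called a *descendant* of $f$.

**Lemma 1** *Assume (N), and let $\alpha$ range over a compact interval.*

*(i) There are $N$, $B_0$ and $\eta_0>0$ such that, for every $\eta_0$-perturbation and after any positive multiple of $N$ steps,*

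$$\sum_\omega\operatorname{Var}f_\omega\le\tfrac12\operatorname{Var}f+B_0\int f. \tag{13}$$

*(ii) For every $\delta>0$ there are a multiple $M$ of $N$ and $\eta>0$ such that, for every $\eta$-perturbation,*

$$\int|k_M-k_0-MJ(\alpha)|\,f\le\delta M\operatorname{Var}f. \tag{14}$$

*(iii) The drift is continuous in $(\beta,\alpha)$ at every point where (N) holds.*

*Proof:* *(i)* Call a sequence $(x_j,k_j)$ a *generalized orbit* if $x_j$ lies in the closed interval $[k_j-1,k_j]$ and $x_{j+1}=x_j+(1+\beta)(k_j-x_j-\alpha)$. Such an orbit forks into two exactly when $x_j$ is an integer. Let $P_N$ be the largest number of generalized orbits with $N$ steps from a given $(x_0,k_0)$. Clearly $P_N\le2^N$.

Suppose both branches from an integer return to an integer, after $p$ and $q$ steps. Following them in the two possible orders gives two generalized orbits of length $p+q$. The recursion for $\sigma_j=k_j-x_j$ is

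$$\sigma_{j+1}=-\beta\sigma_j+(1+\beta)\alpha+k_{j+1}-k_j.$$

The difference $\Delta_j$ between the two values of $\sigma_j$ therefore satisfies $\Delta_0=\pm1$, $\Delta_{j+1}+\beta\Delta_j\in\mathbf Z$ and $\Delta_{p+q}\in\mathbf Z$. This makes $\beta$ a root of a monic integer polynomial. If $\beta$ is not an algebraic integer, one branch of every fork thus never forks again, and $P_N\le N+1$. In either case of (N), one can choose $N$ with $(1+2P_N)\beta^{-N}<1/2$.

For small $\ell$ and $\eta_0$, an interval of length $\ell$ meets at most $P_N$ of the intervals $I_\omega$. Otherwise, translate so that $k_0=0$ and let $\ell,\eta_0\to0$. Along a subsequence, $\alpha$ and the starting points converge, and $P_N+1$ distinct itineraries stay fixed. Their limits are $P_N+1$ generalized orbits from one point, a contradiction.

Divide the cell into equal intervals $U$ of such a length $\ell$. On each, $f\le\operatorname{Var}_Uf+\ell^{-1}\int_Uf$. Adding the jumps created at the ends of the intervals $I_\omega$ gives

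$$\sum_\omega\operatorname{Var}(f1_{I_\omega})\le(1+2P_N)\operatorname{Var}f+\frac{2P_N}{\ell}\int f.$$

On $I_\omega$, the function $|dx_N/dx_0|^{-1}$ is at most $(\beta-\eta_0)^{-N}$ and has a bounded derivative. Hence

$$\operatorname{Var}f_\omega\le(\beta-\eta_0)^{-N}\operatorname{Var}(f1_{I_\omega})+O(1)\int_{I_\omega}f.$$

For small $\eta_0$, this proves (13) after $N$ steps. Iteration proves it for multiples of $N$, with $B_0$ doubled.

*(ii), (iii)* Fix $\alpha$ and $\delta'>0$. By (12) and dominated convergence, there is a multiple $M_0$ of $N$ such that, for $F$ itself, the integral of $|k_{M_0}-k_0-M_0J(\alpha)|$ over a cell is less than $\delta'M_0$.

A perturbation changes the first $M_0$ cells of an orbit only if some $F^j(x_0)$ with $j\le M_0$ is within $O(\eta)$ of an integer. The measure of these points tends to zero with $\eta$, and the steps are bounded. Since $\sup f\le\frac12\operatorname{Var}f$, (14) holds with $M_0$ and $\delta'$ once $\eta$ is small. Apply it to the descendants at the times $M_0,2M_0,\dots$, and use (13). For every multiple $M$ of $M_0$,

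$$\int|k_M-k_0-MJ(\alpha)|\,f\le(1+B_0)\delta'M\operatorname{Var}f. \tag{15}$$

A limit map with nearby parameters $(\beta',\alpha')$ is one such perturbation. Taking $f=1$ on a cell and letting $M\to\infty$ shows that its drift is within $2(1+B_0)\delta'$ of $J(\alpha)$. This proves (iii).

For (ii), cover the compact interval by finitely many neighborhoods of this kind. Let $M$ be a common multiple of their values of $M_0$, and take $\delta'$ small. □

## 5.3 Runaway and Recovery

Let $f$ be a density on an admissible curve in a cell $k\in[k_-,k_+]$. The converter is observed every $M$ bursts, and an orbit *exits* when it is first observed outside $[k_-,k_+]$.

**Lemma 2** *Assume (N), and let $\gamma>0$. There are $M$, $K$, $\theta>0$ and $r<1$ with the following property. Suppose $k_-\ge K$, $\alpha_{k_+}\le\bar\alpha$, and $J(\alpha_i)\ge\gamma$ for all $i\in[k_-,k_+]$. Then the mass that exits downward is at most $e^{-\theta(k-k_-)}\operatorname{Var}f$. The mass that has not exited after $j$ observations is at most $r^je^{\theta(k_+-k)}\operatorname{Var}f$. If instead $J(\alpha_i)\le-\gamma$, the mirror statements hold.*

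*Proof:* Apply Lemma 1 with $\delta=\gamma/(48B_0)$. By Section 3.2, (13) and (14) hold for $M$ steps of the converter when $K$ is large. Let $B_1$ bound $|k_{n+1}-k_n|$. Choose $\kappa>0$ with

$$e^{\kappa B_1}\le\tfrac32,\qquad \kappa B_1^2\le\tfrac{\gamma}{4},\qquad 16\kappa\delta\le1,$$

and put $\theta=\kappa/M$. Let $k_\omega$ be the cell of $f_\omega$. Since $e^{-t}\le1-t+t^2$ for $|t|\le1$, (14) and (13) give

$$\sum_\omega e^{-\theta(k_\omega-k)}\int f_\omega\le\Big(1-\frac{3\kappa\gamma}{4}\Big)\int f+\kappa\delta\operatorname{Var}f,$$

$$\sum_\omega e^{-\theta(k_\omega-k)}\operatorname{Var}f_\omega\le\frac34\operatorname{Var}f+\frac{3B_0}{2}\int f.$$

Put $\|f\|=\int f+8\kappa\delta\operatorname{Var}f$, so that $\int f\le\|f\|\le\operatorname{Var}f$. Then

$$\sum_\omega e^{-\theta k_\omega}\|f_\omega\|\le r\,e^{-\theta k}\|f\|,\qquad r=\max\Big(\frac78,\ 1-\frac{\kappa\gamma}{2}\Big).$$

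Iterate this inequality, freezing each descendant when it exits. The total weighted sum never increases, and its unfrozen part contracts by $r$ at each observation. Downward exits have weight at least $e^{-\theta k_-}$, and unfrozen descendants have weight at least $e^{-\theta k_+}$. Both bounds follow. For the mirror statements, use the weight $e^{\theta k}$. □

**Theorem 3** *Assume (N), and fix $a<a_1<a_2<\bar\alpha$. Let the converter start from a long burst, with $z_0\in Z$ and with $x_0$ uniformly distributed in cell $k_0$. There are $B,c>0$ such that, for all small $d$, each conclusion below holds with probability at least $1-Be^{-ck_0}$.*

*(i) (Runaway.) Suppose $J>0$ on $[a,a_1]$, $J(a_2)<0$ and $\alpha_{k_0}\le a_1$. Then $k_n\ge k_0/2$ for all $n\le e^{c/\sqrt d}$, and*

$$(a_1-a)V_d\le\Delta v_n\le(a_2-a)V_d\qquad\text{for all } B/\sqrt d\le n\le e^{c/\sqrt d}. \tag{16}$$

*(ii) (Recovery.) Suppose $J<0$ on $[a,a_2]$ and $\alpha_{k_0}\le a_2$. Then $k_n\le B$ for some $n\le Bk_0$.*

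*Proof:* By enlarging $B$, one may assume that $k_0$ is large. After one step, the distribution consists of densities on admissible curves in the cells $k_0+O(1)$, with bounded total variation. Observations start at this time. By (4), a fixed interval of values of $\alpha_k$ above $a$ contains a number of cells of order $d^{-1/2}$. Also $k_0=O(d^{-1/2})$.

*(i)* By continuity, there is $\delta>0$ with $J>0$ on $[a,a_1+3\delta]$ and $J<0$ on $[a_2-3\delta,a_2]$. Let $\gamma$ be the minimum of $|J|$ on these two intervals. Apply Lemma 2 to the cells with $k\ge2k_0/3$ and $\alpha_k\le a_1+3\delta$. Except with probability $O(e^{-ck_0})$, the orbit exits upward within $O(d^{-1/2})$ steps.

Discard an orbit when it is first observed with $k<2k_0/3$ or $\alpha_k>a_2-\delta$. By (13), applied to each block of $M$ steps, the total variation of the remaining descendants stays bounded for all time.

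Suppose an orbit that has exited upward is later observed with $\alpha_k<a_1+\delta$. It must first be observed in $(a_1+2\delta,a_1+3\delta]$ and then leave $[a_1+\delta,a_1+3\delta]$ downward. By Lemma 2, the probability that such a passage begins at a given observation is $O(e^{-c_1/\sqrt d})$ for some $c_1>0$. The same bound holds for an upward passage through $[a_2-3\delta,a_2-\delta]$.

Sum these bounds over $e^{c_1/(2\sqrt d)}$ observations. Between observations, $k$ changes by $O(1)$ and $\alpha_k$ by $O(\sqrt d)$. The conclusion follows from (6).

*(ii)* Choose $\delta>0$ with $J<0$ on $[a,a_2+\delta]$ and $a_2+\delta\le\bar\alpha$. Apply the mirror form of Lemma 2 to the cells with $k\ge K$ and $\alpha_k\le a_2+\delta$. Here $k_+-k_0$ is at least a fixed multiple of $k_0$, so an upward exit has probability $O(e^{-ck_0})$. The probability of no exit in $j$ observations is $O(r^je^{\theta k_0})$. Take $j$ to be a large multiple of $k_0$. □

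# 6 Sign of the Drift

Theorem 4 below shows that $J(\alpha)<0$ for $\alpha\ge(1+D)/2$. Under (N), continuity then shows that Theorem 3(i) applies for suitable $a_1,a_2$ whenever $J(a)>0$, and that Theorem 3(ii) applies for suitable $a_2$ whenever $J(a)<0$. The converter is said to *run away* in the first case and to *recover* in the second.

## 6.1 Symmetry and a Closed-Form Ripple

**Theorem 4** *For every $D$, $J(1-\alpha)=-J(\alpha)$, and $J(\alpha)>0$ for $\alpha\le(1-D)/2$. If $\beta$ is an integer, then $J(\alpha)=(1-2\alpha)/(1-D)$.*

*Proof:* The reflection $s\mapsto-s$ conjugates the maps (11) for $\alpha$ and $1-\alpha$, apart from endpoints. This gives the symmetry.

If $\alpha\le(1-D)/2$, then $F(x)-k=\beta\sigma-(1+\beta)\alpha>-1$, so the cell number never decreases. The drift is the mean of its increment under $f_*$. If the drift were zero, almost every point under $f_*$ would stay in its cell forever. By expansion, at most one point of a cell does so.

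For integer $\beta$, (11) preserves Lebesgue measure, and (12) gives $J=(1+\beta)(1/2-\alpha)$. □

**Corollary 1** *Let $D=(j-1)/(j+1)$ for an integer $j\ge3$. The converter recovers if $a>1/2$ and runs away if $a<1/2$. In the second case, for any small fixed $\delta>0$, Theorem 3(i) holds with $a_1=1/2-\delta$ and $a_2=1/2+\delta$, and (16) becomes*

$$\Big|\Delta v_n-\frac{3Rv_s}{2L}\Big(\frac d4-R_cC-\frac{m_aLC}{\rho v_c}\Big)\Big|\le\delta V_d. \tag{17}$$

*Proof:* Here $\beta=j$ and (N) holds. Combine Theorems 3 and 4 with (3). □

For $R_c=m_a=0$, the leading term in (17) is $3Rv_sd/(8L)$. It does not depend on the output capacitance.

**Example 1.** (*Size of the runaway ripple.*) Take $v_s=5$ V, $R=0.5$ Ω, $L=2$ μH and $C=20$ μF, as in [1, Example 1]. Let $v_c=2.5$ V, $d=0.1$ μs and $m_a=0$. The PDB boundary is at $R_c=2.5$ mΩ and the runaway boundary is at $1.25$ mΩ. For $R_c=0$, the equation $\alpha_k=1/2$ gives about 17 pulses per burst, and (17) gives a ripple of 47 mV. The ripple of the single-pulse periodic orbit is 0.16 mV. These numbers are values of the leading-order formulas, not simulation results. □

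## 6.2 Low Duty Cycle: Reversed Drift

One might expect $J$ always to have the sign of $1/2-\alpha$. At a low duty cycle, it has the opposite sign on nearly all of the range left open by Theorem 2.

**Theorem 5** *Let $D\le1/12$ and $\alpha=(1+\lambda D)/2$, where $|\lambda|\le1-8D$. Then $|J(\alpha)-\lambda|\le10D$. Moreover,*

$$J(\alpha)>0\qquad\text{for}\qquad \frac12+2D^2\le\alpha\le\frac{1+D}{2}-4D^2. \tag{18}$$

*Proof:* Put $e_1=D(1-\lambda)/(1-D)$ and $e_2=D(1+\lambda)/(1-D)$. Both lie in $(0,1)$. For an integer $n$, (8) reads

$$F(n+t)=\begin{cases}n+1+e_1-\beta t,&0\le t<1,\\ n-1-e_2-\beta t,&-1\le t<0.\end{cases}$$

One has $\beta^2-1=4D/(1-D)^2$, and

$$4D(1+|\lambda|)\le8D(1-4D)\le(1-D)^2(1-|\lambda|).$$

Therefore

$$(\beta^2-1)e_2\le e_1,\qquad(\beta^2-1)e_1\le e_2. \tag{19}$$

Let $t\in I=[-(\beta-1)e_1,\ (\beta-1)e_2]$. Put $\varsigma=1$ if $t\ge0$, and $\varsigma=-1$ otherwise. By (19), the first step leaves the offset from the new integer on the same side of zero. Hence

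$$F^2(n+t)=n+2\varsigma+t^+,\qquad t^+=\beta^2t-\frac{(\beta-1)D}{1-D}(\varsigma-\lambda).$$

By (19) again, $t^+\in I$. For almost every starting point, the time average of $\varsigma$ is therefore $J$. Averaging the recursion gives $J-\lambda=2\bar t/D$, where $\bar t\in I$ is the time average of $t$. Thus

$$-\frac{4D(1-\lambda)}{(1-D)^2}\le J-\lambda\le\frac{4D(1+\lambda)}{(1-D)^2}.$$

This gives the first claim. If $\lambda\ge4D$, then $1-\lambda<(1-D)^2$, and so $J>\lambda-4D\ge0$. This is (18). □

For these duty cycles, under (N), the converter still runs away at $a=(1+D)/2-4D^2$. As a condition for recovery, the bound $a>(1+D)/2$ is therefore sharp to within $4D^2$. By symmetry, the converter recovers on the mirror image of (18), which lies below $1/2$. Raising $R_c$ can thus turn recovery into runaway.

## 6.3 Duty Cycle Above One Third: Infinitely Many Reversals

Put $p_0=-\alpha$ and $q_0=1-\alpha$. Let $p_n$ and $q_n$ be their iterates under (11), reduced to $(-\alpha,1-\alpha]$.

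**Theorem 6** *Let $D>1/3$.*

*(i) The drift has the sign of*

$$\Sigma(\alpha)=\sum_{n\ge0}(-\beta)^{-n}(q_n^2-p_n^2). \tag{20}$$

*(ii) For a residual set of $D\in(1/3,1)$, the drift takes both signs in every interval $(1/2,\,1/2+\delta)$. For these $D$, infinitely many intervals of $a$ with runaway alternate with intervals of $a$ with recovery.*

*Proof:* *(i)* The invariant density is given by a series of Parry type (see [15]), which is verified here. Let $\chi_n=1_{\{s<q_n\}}-1_{\{s<p_n\}}$, and let $\mathcal P$ be the transfer operator of (11). Counting preimages gives

$$\mathcal P\chi_n=-\beta^{-1}\chi_{n+1}+\text{constant}$$

almost everywhere, with bounded constants. Since $\chi_0=1$, the function $H=\sum_n(-\beta)^{-n}\chi_n$ satisfies $\mathcal PH=H+\text{constant}$. The last constant is zero, because $\mathcal P$ preserves integrals.

As $\beta>2$, one has $\int H\ge1-1/(\beta-1)>0$. Hence $H$ is a positive multiple of $f_*$. Finally, $\int sH(s)\,ds=\Sigma/2$.

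*(ii)* Let $b_n$ be the value of $q_n$ at $\alpha=1/2$. Call $\beta$ of *type* $\pm$ if $|b_n|<1/2$ for all $n\ge1$, and $b_n$ eventually equals the fixed point $b_*=\pm1/(1+\beta)$.

For such $\beta$, let $c_0=\min_{n\ge1}(1/2-|b_n|)>0$. Take $\alpha=1/2+t$ with $t>0$ small, and let $n_t$ be the largest $n$ with $2t\beta^n<c_0$. For $n\le n_t$,

$$q_n=b_n-t(-\beta)^n,\qquad p_n=-b_n-t(-\beta)^n.$$

The corresponding terms of (20) equal $-4tb_n$, and the remaining terms sum to $O(\beta^{-n_t})=O(t)$. Hence

$$\Sigma(1/2+t)=-4t\,\big(n_tb_*+O(1)\big).$$

Since $n_t\to\infty$ as $t\to0$, the drift has the sign of $-b_*$ for all small $t>0$.

Next, both types are dense. Start from any open parameter interval with left endpoint $\beta_0>2$. Where $b_1,\dots,b_n$ avoid $\pm1/2$, they are smooth in $\beta$, with

$$b_1'=-\tfrac12,\qquad |b_{n+1}'|\ge\beta_0|b_n'|-\tfrac12.$$

Because $1/2>1/(2(\beta_0-1))$, the derivatives never vanish and tend to infinity uniformly. From some $n$ on, $|b_{n+1}'|\ge\beta_1|b_n'|$ with a fixed $\beta_1>2$.

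At each step, consider the image of the current parameter interval under $\beta\mapsto-\beta b_n(\beta)$. If it contains exactly one point of $1/2+\mathbf Z$, cut there and keep the part with the longer image. If it contains none, keep the whole interval. From some step on, this multiplies the length of the image by at least $\beta_1/2>1$, which cannot continue forever. Eventually the image contains two such points, and some $b_n$ maps a subinterval onto $(-1/2,1/2)$. By the intermediate value theorem, this subinterval contains parameters of both types.

For each $j$ and each sign, the set

$$\{\beta>2:\ \pm J(\alpha)>0\text{ for some }\alpha\in(1/2,\,1/2+1/j)\}$$

is therefore dense. It is open by Lemma 1(iii). The intersection of these sets is the required residual set. □

**Example 2.** (*Runaway above one quarter of the on-time.*) Let $D=3/7$ and $\alpha=0.52$, so that $\beta=5/2$. Then

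$$(q_0,\dots,q_3)=(0.48,\,-0.2,\,-0.5,\,0.25),\qquad(p_0,\dots,p_3)=(-0.52,\,0.3,\,0.25,\,0.375).$$

The first four terms of (20) are $-0.04$, $0.02$, $0.03$ and $0.005$, with sum $0.015$. The remainder has modulus at most $0.52^2\cdot0.4^4/0.6<0.012$. Hence $J(0.52)>0$, and $J(0.48)<0$ by symmetry. Without a ramp, this converter recovers at $R_cC=0.24d$ and runs away at $R_cC=0.26d$. □

## 6.4 Runaway on the Stable Side of the PDB Boundary

For $R_c=0$, the ramp slope required by [1, Eq. 34] to avoid PDB is $m_a^*=v_cd/(4LC)$. By (3), $m_a/m_a^*=2a$. In this case the PDB boundary coincides with the center of symmetry of the drift.

**Corollary 2** *Let $R_c=0$, and suppose one of the following holds:*

*(i) $D\le1/12$, (N) holds, and $1+4D^2\le m_a/m_a^*\le1+D-8D^2$;*

*(ii) $D=3/7$ and $m_a/m_a^*=1.04$.*

*Then, for small $d$, the single-pulse periodic orbit is asymptotically orbitally stable, and the converter runs away in the sense of Theorem 3(i).*

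*Proof:* In both cases $1/2<a=\mu<1$. Theorem 5 or Example 2 gives $J(a)>0$.

For $\epsilon=\nu=0$, the periodic orbit has period $1/D$, and $\dot y=-b$ just before each pulse, where $b=(1-D)/2$. Its pulses are separated, since $y(1)=y(0)=m/D>m$. The Jacobian $\Phi$ of [1, Eq. 9] has

$$\det\Phi=\frac{m}{b+m},\qquad\operatorname{tr}\Phi=2-\frac{b+1}{b+m}.$$

Thus $0<\det\Phi<1$, and

$$\det(I-\Phi)=\frac1{b+m}>0,\qquad\det(I+\Phi)=\frac{D(2a-1)}{b+m}>0.$$

Both eigenvalues lie inside the unit circle. By the implicit function theorem, the orbit and its stability persist for small $d$. □

# 7 Conclusion

In the short on-time limit, and under the assumptions of Section 2, long bursts of the V-COTC buck converter follow a piecewise linear map. The capacitor resistance and the ramp enter it only through the lead $a$. From almost every long burst, the ripple ends up $O(d^2)$ if $a>(1+D)/2$, and of order $d$ if $a<(1-D)/2$. Between these bounds, under (N), the sign of the drift separates recovery from an exponentially long runaway. That sign changes once for $D=1/2,3/5,2/3,\dots$, and infinitely often for a residual set of $D>1/3$. A ramp that removes period doubling does not always remove runaway.

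Several points are not settled here. Between the two bounds, the cases where $J(a)=0$ or (N) fails are left open, and the motion after recovery is not analyzed. The proofs give no numerical bound on how small $d$ must be. A minimum off-time is not included in the model.
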